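# LTLf Synthesis on Two-Variable Agent Programs: Weak Acyclicity and Tight Complexity Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the synthesis of policies that execute a Golog program against an uncontrollable environment and satisfy a goal in Linear Temporal Logic on finite traces (LTLf). Hofmann and Claßen showed that this problem is decidable for situation-determined programs with ground actions over acyclic action theories in C², the two-variable logic with counting. We keep C², ground actions and fully informed policies, and extend decidability to *weakly acyclic* theories. This class properly contains both the acyclic and the flat theories and allows feedback through quantifiers. Programs need not be situation-determined, and goals may quantify across time with two variables. The criterion is optimal among those that inspect only dependencies on non-rigid fluents, as the dependencies of any theory that violates it suffice for undecidability. For ordinary LTLf goals, we also determine the complexity. Synthesis is co-$(d{+}2)$-NExpTime-complete for acyclic theories of fixed depth $d$, co-$(r{+}3)$-NExpTime-complete for weakly acyclic theories of fixed rank $r$, and Tower-complete if these parameters are unbounded.

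## 1 Introduction

A single action of a robot may change many objects, and such changes often feed back into each other. In a warehouse, lifting a pallet may tear every box that holds too many heavy items, and moving the pallet may then spill the contents of every torn box. The language Golog (Levesque et al. 1997), built on the situation calculus (Reiter 2001), can describe such a domain without fixing the number of boxes or their contents. Hofmann and Claßen (2025) introduced a synthesis problem for Golog programs in which some actions belong to the environment and the agent must enforce an LTLf goal. They proved it decidable if the base logic is C², all actions are ground, the program is situation-determined, and the basic action theory (BAT) is *acyclic*.

This result does not cover the warehouse above, where tearing depends on containment and containment depends on tearing. Acyclicity cannot simply be dropped, because some cycles cause undecidability (Zarrieß and Claßen 2016). This raises the question of which cycles do. Moreover, the decidability result comes without complexity bounds, so it leaves open whether its very large game arena can be avoided.

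We answer both questions. Throughout, the base logic is C², actions are ground, and a policy may depend on the actual world, all as in the work of Hofmann and Claßen.

1. **Decidability.** Synthesis is decidable for every program that visits only finitely many states in each world, and this includes all programs over *weakly acyclic* BATs. The program need not be situation-determined, and the goal may nest two-variable quantifiers and temporal operators freely (Theorems 1–3).
2. **Optimality.** Take any program that is not weakly acyclic. Then synthesis is undecidable for the programs that have only its dependencies and dependencies on rigid fluents (Theorem 4).
3. **Complexity.** For ordinary LTLf goals, the existence of a policy is complete for the following classes (Theorem 5).

| Action theories | Complete for |
|---|---|
| acyclic, depth at most $d$ (fixed) | co-$(d{+}2)$-NExpTime |
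| flat | co-3-NExpTime |
| weakly acyclic, rank at most $r$ (fixed) | co-$(r{+}3)$-NExpTime |
| all acyclic, or all weakly acyclic | Tower |

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 develops the synthesis method, Section 5 gives the matching lower bounds, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

Automatic verification of Golog programs goes back to Claßen and Lakemeyer (2008). Decidability was obtained for local effects in description logics (Baader and Zarrieß 2013) and in two-variable logic (Claßen et al. 2014). Zarrieß and Claßen (2016) extended it to two classes with non-local effects, the acyclic and the flat theories. Hofmann and Claßen (2025) based their synthesis method on the former and noted that other finite abstractions could serve as well. These last two papers are the closest to ours. Verification over local-effect actions in the description logic $\mathcal{ALCQIO}$ is co-2-NExpTime-complete (Zarrieß 2018), and the case $d=0$ of our hierarchy should be seen as a counterpart of that result. Bounded theories (De Giacomo, Lespérance, and Patrizi 2016) limit the size of fluent extensions, which we do not. Claßen and Liu (2026) bound the size of the progression through one action, under a different notion of acyclicity.

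On the synthesis side, the propositional LTLf problem is 2ExpTime-complete (De Giacomo and Vardi 2015). Seidl, Müller, and Finkbeiner (2020) study first-order safety games, in which the players choose relations rather than ground actions.

We reuse several known ideas. Abstracting worlds by types comes from the verification work above, and indexed copies of predicates are standard in description logic action formalisms (Baader et al. 2005). Weak acyclicity borrows its name, and the idea of forbidding only cycles through special edges, from data exchange (Fagin et al. 2005; see also Bagheri Hariri et al. 2013). There it limits the creation of new values, whereas here it limits how far information travels between existing objects. Our state bound uses color refinement for C² (Immerman and Lander 1990), and Lemma 1 is a compactness argument of the kind used for bounded inductive definitions (Barwise and Moschovakis 1978). The hardness proof combines nested counters in the style of Stockmeyer (1974) with the torus axiomatization of Tobies (2000).

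## 3 Preliminaries

We recall the framework of Hofmann and Claßen (2025) in the form in which we need it.

### 3.1 The Logic ES

In the logic ES (Lakemeyer and Levesque 2011), the objects form a countably infinite set $\mathcal N_O$ of standard names, which also serve as constants. Fluents have arity at most two. A *C²-formula* is built from fluent atoms and equalities over constants and the variables $x,y$, using Boolean connectives and quantifiers $\exists^{\ge m}$, where $m\ge1$ is written in binary. All other quantifiers are abbreviations. For a variable $v$, we write $\bar v$ for the other variable.

A *state* interprets the finitely many fluents under consideration over $\mathcal N_O$. A *trace* is a finite sequence of ground actions, and a *world* $w$ assigns a state $w_z$ to every trace $z$. We write $w,z\models\phi$ if $\phi$ holds in $w_z$. The formula $[\alpha]\phi$ says that $\phi$ holds after the action $\alpha$, and $\Box\phi$ says that it holds after every trace.

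Satisfiability of C²-sentences is in NExpTime, also with binary thresholds (Pratt-Hartmann 2005). The same bound holds for satisfiability in a state. To see this, replace the constants by disjoint singleton predicates, assert that a fresh binary predicate is a total, injective and non-surjective function, and apply the Löwenheim–Skolem theorem. From now on, satisfiability and equivalence refer to the domain $\mathcal N_O$.

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-NExpTime is nondeterministic time $\exp_k(n^{O(1)})$. Tower is time $\exp_{e(n)}(1)$ for elementary functions $e$, with completeness under elementary reductions (Schmitz 2016).

### 3.2 Basic Action Theories

A BAT $\mathcal D$ consists of a finite set $\mathcal D_0$ of C²-sentences about the initial state and one successor state axiom
$$\Box[a]F(\vec x)\equiv\gamma_F^+\vee F(\vec x)\wedge\neg\gamma_F^-$$
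for each fluent $F$, where $\vec x$ is $()$, $(x)$ or $(x,y)$. Each $\gamma_F^\pm$ is a disjunction of effects. An effect names an action and has an *effect descriptor* $\varepsilon$ and a *context condition* $\kappa$.

We need only the following consequence of the syntactic restrictions of Zarrieß and Claßen (2016). Instantiating the axiom with a ground action $\alpha$ and eliminating the action equalities yields, in polynomial time, an *update formula*
$$\gamma_{F,\alpha}=\bigvee_i(\varepsilon_i\wedge\kappa_i)\ \vee\ \Big(F(\vec x)\wedge\neg\bigvee_j(\varepsilon'_j\wedge\kappa'_j)\Big).$$
Here the descriptors are C²-formulas with free variables among $\vec x$, and the context conditions are C²-sentences. We call the displayed occurrence of $F(\vec x)$ the *frame atom*. If $w\models\mathcal D$, then $F$ in $w_{z\cdot\alpha}$ is the relation that $\gamma_{F,\alpha}$ defines in $w_z$. Every state that satisfies $\mathcal D_0$ is the initial state of such a world.

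A fluent is *rigid* if its axiom lists no effects. The *fluent dependency graph* has an edge from $F$ to $F'$ if $F'$ occurs in an effect descriptor of $F$. The BAT is *acyclic* if this graph is. In this case, the *depth* of a fluent is the length of the longest path from it, and the depth of the BAT is the maximum over all fluents. The BAT is *flat* if all descriptors are quantifier-free.

**Instantiation.** For an atom $A=F(\vec t\,)$, let $\gamma_{A,\alpha}$ be $\gamma_{F,\alpha}$ with $\vec t$ substituted for $\vec x$. This can be done within C², because $\gamma_{F,\alpha}$ is a Boolean combination of atoms and of quantified formulas with at most one free variable. If the free variable $v$ of such a quantified formula is to be replaced by $\bar v$, we swap $x$ and $y$ throughout that formula. All other substitutions are literal. Repeatedly replacing atoms $A$ by $\gamma_{A,\alpha}$ gives the *regression* $\mathcal R[z,\phi]$, a C²-formula that holds initially iff $\phi$ holds after $z$.

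### 3.3 Golog Programs

Program expressions are given by
$$\delta::=\alpha\ \mid\ \phi?\ \mid\ \delta;\delta\ \mid\ (\delta|\delta)\ \mid\ \delta\|\delta\ \mid\ \delta^*,$$
where $\alpha$ is a ground action and $\phi$ is a C²-sentence. Let $\mathit{nil}=\top?$. A *program* is a pair $\mathcal G=(\mathcal D,\delta)$, and $\mathcal A$ is the set of actions in $\delta$.

The behavior of an expression depends only on the set $\Lambda$ of tests that are currently true. Under $\Lambda$, a test is *final* if it is in $\Lambda$, and an iteration is always final. A sequence or interleaving is final if both parts are, and a choice is final if one part is. An action is never final. The transitions under $\Lambda$ are generated by $\alpha\xrightarrow{\alpha}\mathit{nil}$ and the following rules, each with the premise $\delta_1\xrightarrow{\alpha}\rho$:

- $\delta_1;\delta_2\xrightarrow{\alpha}\rho;\delta_2$, and $\delta_2;\delta_1\xrightarrow{\alpha}\rho$ if $\delta_2$ is final;
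- $(\delta_1|\delta_2)\xrightarrow{\alpha}\rho$ and $(\delta_2|\delta_1)\xrightarrow{\alpha}\rho$;
- $\delta_1\|\delta_2\xrightarrow{\alpha}\rho\|\delta_2$ and $\delta_2\|\delta_1\xrightarrow{\alpha}\delta_2\|\rho$;
- $\delta_1^*\xrightarrow{\alpha}\rho;\delta_1^*$.

The set $\mathrm{sub}(\delta)$ of expressions reachable from $\delta$ has at most $2^{|\delta|}$ elements. Indeed, its size is at most the product of the sizes for the parts in the case of $\|$, and at most one plus their sum for the other operators.

In a world $w$, a *configuration* $\langle z,\rho\rangle$ is final, or has a transition to $\langle z\cdot\alpha,\rho'\rangle$, according to the tests true in $w_z$. In the latter case, $\alpha$ is *enabled*. A trace $z$ is *executable* if some $\langle z,\rho\rangle$ is reachable from $\langle\langle\rangle,\delta\rangle$. A program is *situation-determined* if, in every world and from every starting situation, the executed actions determine the remaining expression. We do not assume this property.

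### 3.4 LTLf

An *LTLf goal* $\Phi$ is built from C²-sentences with Boolean connectives, strong next $\mathcal X$ and until $\mathcal U$. We write $w,\langle\rangle,z\models\Phi$ if the sequence of the $|z|+1$ states along $z$ satisfies $\Phi$ in the usual finite-trace semantics. A deterministic finite automaton (DFA) that reads the truth values of the sentences in $\Phi$ and accepts exactly the satisfying sequences can be built in time $2^{2^{O(|\Phi|)}}$ (De Giacomo and Vardi 2013, 2015). We write $n$ for the size of $(\mathcal G,\Phi)$, including the update formulas for $\mathcal A$.

## 4 Approach

Let $\mathcal A$ be partitioned into controllable actions $\mathcal A_C$ and environment actions $\mathcal A_E$. The next two definitions restate the problem of Hofmann and Claßen (2025).

**Definition 1 (Policy).** A set $U\subseteq\mathcal A$ is *valid* in a configuration if it contains only enabled actions, contains all enabled environment actions, and is empty only if the configuration is final. It is *stopping* if the configuration is final and $U\subseteq\mathcal A_E$.

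A *policy* is a partial map $\pi$ that assigns valid sets to triples $(w,z,\rho)$. It is defined on $(w,\langle\rangle,\delta)$ for all $w\models\mathcal D$, and on every successor obtained by an action that it selects. A *run* of $\pi$ in $w$ is a sequence of transitions from $\langle\langle\rangle,\delta\rangle$ that uses only selected actions.

**Definition 2 (Synthesis Problem).** A policy is a *solution in $w$* if

1. along every infinite run in $w$, it selects a stopping set infinitely often, and
2. whenever a run in $w$ reaches a configuration $\langle z,\rho\rangle$ where it selects a stopping set, $w,\langle\rangle,z\models\Phi$.

It is a *solution* if it is a solution in every $w\models\mathcal D$. The *synthesis problem* asks whether a solution exists.

As a policy receives the world as an argument, a solution exists iff there is one in each world. We first solve the problem under a semantic finiteness assumption and then give a syntactic criterion that ensures it.

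### 4.1 State Bounds

**Definition 3 (State Bound).** A program is *state-finite* if the set $\{w_z\mid z\text{ is executable in }w\}$ is finite for every $w\models\mathcal D$. A number $N$ is a *state bound* if all these sets have at most $N$ elements.

The states themselves may contain infinite relations, and there may be infinitely many initial states. Nevertheless, finiteness is always uniform:

**Lemma 1.** *Every state-finite program has a state bound, and one can be computed from the program.*

### 4.2 Types

The *context* $\mathcal C$ consists of $\top$, the tests of $\delta$ and the sentences from which $\Phi$ is built. We describe a world by the graph of the states that the program visits, labeled with context sentences.

**Definition 4 (Type).** Let $\tau=(I,\mathrm{suc},\lambda)$, where $I=\{1,\dots,|I|\}$, the partial function $\mathrm{suc}\colon I\times\mathcal A\to I$ makes every index reachable from $1$, and $\lambda\colon I\to2^{\mathcal C}$. Write $(i,\rho)\xrightarrow{\alpha}(j,\rho')$ if $\mathrm{suc}(i,\alpha)=j$ and $\rho\xrightarrow{\alpha}\rho'$ under $\lambda(i)$. Let $\mathrm{Reach}(\tau)$ be the set of pairs reachable from $(1,\delta)$.

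We call $\tau$ a *type* of size $|I|$ if $\mathrm{suc}(i,\alpha)$ is defined whenever $(i,\rho)\in\mathrm{Reach}(\tau)$ and $\rho$ has an $\alpha$-transition under $\lambda(i)$.

We extend $\mathrm{suc}$ to traces. For each $i\in I$, take a fresh copy $F^{(i)}$ of every fluent, and let $\phi^{(i)}$ be $\phi$ written in this copy. The C²-sentence $\xi_\tau$ is the conjunction of

- $\mathcal D_0^{(1)}$;
- $\forall\vec x\,\big(F^{(j)}(\vec x)\equiv\gamma_{F,\alpha}^{(i)}\big)$ for all fluents $F$ and all $i,\alpha,j$ with $\mathrm{suc}(i,\alpha)=j$;
- $\phi^{(i)}$ for $\phi\in\lambda(i)$ and $\neg\phi^{(i)}$ for $\phi\in\mathcal C\setminus\lambda(i)$, for all $i\in I$.

A type is *consistent* if $\xi_\tau$ is satisfiable. A world $w\models\mathcal D$ *has type* $\tau$ if $\xi_\tau$ has a model whose first copy is $w_{\langle\rangle}$. This model is then unique, because every index is reachable from $1$.

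**Lemma 2.**

1. *A type is consistent iff some world has it.*
2. *If $w$ has type $\tau$ and $z$ is executable in $w$, then $i=\mathrm{suc}(1,z)$ is defined, copy $i$ of the model is $w_z$, and $\lambda(i)=\{\phi\in\mathcal C\mid w,z\models\phi\}$.*
3. *If $N$ is a state bound, then every $w\models\mathcal D$ has a type of size at most $N$.*

The sentence $\xi_\tau$ contains no regressed formulas, so its size is polynomial in $|I|+n$.

### 4.3 Game Arena

A *goal automaton* for $\tau$ is a DFA over $\mathcal A$ that, for every world $w$ of type $\tau$, accepts a trace $z$ executable in $w$ iff $w,\langle\rangle,z\models\Phi$. By Lemma 2, we obtain one by following $\mathrm{suc}$ from index $1$ and feeding the labels $\lambda(i)$ to the DFA for $\Phi$.

**Definition 5 (Game Arena).** The positions of $\mathbb A_\tau$ are the triples $(i,\rho,q)$, where $(i,\rho)\in\mathrm{Reach}(\tau)$ and $q$ is a state of the goal automaton. Play starts at $(1,\delta,q_0)$, where $q_0$ is the initial state. A round at $(i,\rho,q)$ consists of two moves:

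1. The agent chooses a set $U$ that is valid for $\rho$ under $\lambda(i)$. It may choose a stopping set only if $q$ is accepting.
2. The environment chooses $\alpha\in U$ and a transition $(i,\rho)\xrightarrow{\alpha}(j,\rho')$. Play continues at $(j,\rho',q')$, where $q'$ is the $\alpha$-successor of $q$.

A player who cannot move loses. The agent wins an infinite play iff it chooses stopping sets infinitely often.

This is a finite Büchi game. Such games can be solved in time polynomial in their size, and the winner has a positional strategy (see Grädel, Thomas, and Wilke 2002).

**Proposition 1.** *If $w$ has type $\tau$, then there is a solution in $w$ iff the agent wins $\mathbb A_\tau$.*

### 4.4 Synthesis

The method computes a state bound $N$, enumerates the consistent types of size at most $N$, and solves their games.

**Theorem 1.** *The synthesis problem is decidable for state-finite programs, and a finitely represented solution can be computed if a solution exists. Given a state bound $N$, the non-existence of a solution can be verified in nondeterministic time $2^{(N+2^n)^{O(1)}}$.*

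The method also handles goals that follow individual objects over time. A *quantified goal* is a sentence built from atoms over $x$, $y$ and constants by arbitrary nesting of Boolean connectives, $\exists^{\ge m}$, $\mathcal X$ and $\mathcal U$. Here $\exists^{\ge m}v.\Psi$ holds on a sequence of states if at least $m$ standard names for $v$ make $\Psi$ true on it. An example is
$$\forall x\forall y.\ \mathit{In}(x,y)\supset\big(\mathit{In}(x,y)\ \mathcal U\ \mathit{Delivered}(y)\big).$$
Although satisfiability in two-variable first-order temporal logic is undecidable (Hodkinson, Wolter, and Zakharyaschev 2000), we obtain:

**Theorem 2.** *For state-finite programs and quantified goals, the synthesis problem is decidable, and a finitely represented solution can be computed if a solution exists.*

### 4.5 Weakly Acyclic BATs

The fluent dependency graph records which fluents an update reads. We also record at which objects it reads them. Call an occurrence of a subformula *open* if neither it nor any subformula containing it is a sentence.

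At each open occurrence, we assign a *distance* $\ell(v)$ to both variables. At the root, $\ell(x)=0$ and $\ell(y)=1$. On entering the scope of a quantifier that binds $v$, we set $\ell(v):=\ell(\bar v)+1$. Hence the two distances always differ by one. The *anchor* of an open occurrence of an atom is its variable of least distance.

**Definition 6 (Anchor Graph).** Let $K$ be the set of constants in the update formulas of $\mathcal G$. The nodes of the *anchor graph* are the fluent atoms over $\{x,y\}\cup K$ that contain $x$. A node is *binary* if it also contains $y$, and *unary* otherwise.

Every open occurrence of a fluent atom $B$ in some $\gamma_{A,\alpha}$ with $\alpha\in\mathcal A$ yields an edge from $A$. The *weight* of the edge is the distance of the anchor. Its target is $B$ if the anchor is $x$, and $B$ with $x$ and $y$ swapped otherwise.

The program, or its BAT with respect to $\mathcal A$, is *weakly acyclic* if no cycle has positive weight.

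Intuitively, an edge of weight $0$ passes information that stays at one object, while an edge of positive weight imports information from other objects. The graph has polynomial size, so weak acyclicity can be tested in polynomial time.

**Definition 7 (Rank).** The *span* of a node $A$ is the largest distance assigned by an open quantifier in any $\gamma_{A,\alpha}$, but at least $0$ for unary nodes and at least $1$ for binary nodes. In a weakly acyclic program, $\mathrm{rk}(A)$ is the maximum, over all possibly empty paths from $A$, of the weight of the path plus the span of its last node. The *rank* of the program is the least $r\ge0$ such that $\mathrm{rk}(A)\le r$ for all unary nodes and $\mathrm{rk}(A)\le r+1$ for all binary nodes.

**Proposition 2.** *Every program over an acyclic BAT is weakly acyclic. Every program over a flat BAT is weakly acyclic of rank $0$.*

The warehouse from the introduction belongs to neither of these two classes. With rigid fluents $\mathit{Heavy}$ and $\mathit{Assigned}$, its axioms are
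$$\begin{aligned}
\Box[a]\mathit{Torn}(x)\equiv{}&a=\mathit{lift}\wedge\exists^{\ge3}y\,(\mathit{In}(y,x)\wedge\mathit{Heavy}(y))\\
&\vee\ \mathit{Torn}(x)\wedge a\ne\mathit{repair}(x),\\
\Box[a]\mathit{In}(x,y)\equiv{}&a=\mathit{fill}\wedge\mathit{Assigned}(x,y)\\
&\vee\ \mathit{In}(x,y)\wedge\neg(a=\mathit{move}\wedge\mathit{Torn}(y)).
\end{aligned}$$
Apart from loops of weight $0$, the only simple cycle of the anchor graph is $\mathit{Torn}(x)\to\mathit{In}(y,x)\to\mathit{Torn}(x)$, which also has weight $0$. The theory is therefore weakly acyclic, and its rank is $1$. Replacing $\mathit{Heavy}(y)$ by $\mathit{Torn}(y)$ would let damage spread through nested boxes and create a loop of weight $1$.

**Theorem 3.** *Every weakly acyclic program is state-finite, so Theorems 1 and 2 apply to it. For fixed $r$ and $d$:*

1. *weakly acyclic programs of rank at most $r$ have a state bound $\exp_{r+2}(n^{O(1)})$;*
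2. *programs over acyclic BATs of depth at most $d$ have a state bound $\exp_{d+1}(n^{O(1)})$.*

## 5 Lower Bounds

We now use two domains to show that neither the criterion nor the resulting complexity bounds can be improved. In both, all actions are controllable, the goal is $\top$, and the program is situation-determined.

### 5.1 Counter Machines

**Definition 8 (Dependency).** A *dependency* of a program is a triple $(F,v_1\dots v_k,B)$ such that the fluent atom $B$ has an open occurrence in some $\gamma_{F,\alpha}$, and the quantifiers above this occurrence bind $v_1,\dots,v_k$, from the outside in. A program $\mathcal G'$ *conforms* to $\mathcal G$ if every dependency of $\mathcal G'$ whose atom $B$ has a fluent that is not rigid in $\mathcal G'$ is a dependency of $\mathcal G$.

Each edge of the anchor graph is determined by its source node and a dependency. Nullary fluents occur in no dependency.

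**Theorem 4.** *Let $\mathcal G$ be any program. The synthesis problem for the programs that conform to $\mathcal G$ is decidable iff $\mathcal G$ is weakly acyclic. Undecidability already holds for situation-determined programs with $\mathcal A_E=\emptyset$ and $\Phi=\top$.*

The proof turns an arbitrary cycle of weight $W>0$ into an action sequence that moves a set of objects by $W$ steps along a rigid bijection. Two such bijections provide two counters. The theorem concerns classes of programs: an individual program with a positive cycle may still be state-finite and thus be covered by Theorem 1.

### 5.2 Torus Tilings

A *domino system* consists of a finite set $\Theta$ of tiles and relations $\Theta_H,\Theta_V\subseteq\Theta^2$. A *tiling* of the torus $\mathbb Z_t^2$ with initial condition $\theta_0\dots\theta_{l-1}$ assigns a tile to each point so that horizontal neighbors are in $\Theta_H$, vertical neighbors are in $\Theta_V$, and $(j,0)$ receives $\theta_j$.

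Let $d\ge0$, $m\ge\max(l,2)$ and $t_i=\exp_i(m)$. We construct a program that has no solution iff $\mathbb Z_{t_{d+2}}^2$ has a tiling. Its objects are arranged in levels $L_0,\dots,L_{d+1}$ and a torus $T$. An object of level $i+1$ encodes a binary number whose digit positions are the objects of level $i$. The only non-rigid fluents are the unary *registers* $R_0,\dots,R_d$.

**Initial situation.** The theory $\mathcal D_0$ states the following, all of which is expressible in C².

- All registers are empty.
- $L_0=\{c_0,\dots,c_{m-1}\}$, and $S_0$ is the cycle $c_0\to\dots\to c_{m-1}\to c_0$. We put $o_0=c_0$.
- For $1\le i\le d+1$, the relation $S_i$ is a permutation of $L_i$, and $M_i\subseteq L_i\times L_{i-1}$. The constant $o_i$ is the only element of $L_i$ without an $M_i$-successor.
- $H$ and $V$ are permutations of $T$, and $M_H,M_V\subseteq T\times L_{d+1}$. The constant $g_0$ is the only element of $T$ that has neither an $M_H$- nor an $M_V$-successor.
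- The predicates $D_\theta$ for $\theta\in\Theta$ partition $T$, and they respect $\Theta_H$ along $H$ and $\Theta_V$ along $V$. Moreover, $H(g_j,g_{j+1})$ holds for $j<l-1$, and $D_{\theta_j}(g_j)$ holds for $j<l$.

**Successor state axioms.** We define *pointers*, which for $i\ge1$ select the objects of level $i$ whose digits are stored in $R_{i-1}$:
$$\begin{aligned}
P_0(x)&=R_0(x),\\
P_1(x)&=L_1(x)\wedge\textstyle\bigwedge_{j<m}\big(M_1(x,c_j)\equiv R_0(c_j)\big),\\
P_i(x)&=L_i(x)\wedge\forall y\,\big(M_i(x,y)\equiv R_{i-1}(y)\big)\qquad(2\le i\le d+1).
\end{aligned}$$
The axioms for the registers are
$$\begin{aligned}
\Box[a]R_0(x)&\equiv\textstyle\bigvee_{j<m}(a=\mathit{set}_j\wedge x=c_j)\vee R_0(x)\wedge a\ne\mathit{clear}_0,\\
\Box[a]R_i(x)&\equiv(a=\mathit{add}_i\wedge P_i(x))\vee R_i(x)\wedge a\ne\mathit{clear}_i\qquad(1\le i\le d).
\end{aligned}$$

**Program.** We abbreviate
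$$M[P](x)=\exists y\,(P(y)\wedge M(x,y)),\qquad P_i^+(x)=\exists y\,(P_i(y)\wedge S_i(y,x)).$$
For rigid binary fluents $S,M,C$, let $\mathrm{Inc}_i(S,M,C)$ be the conjunction of the following sentences, where $\oplus$ is exclusive or:
$$\begin{aligned}
&\forall x\ C(x,o_i),\\
&\neg P_i^+(o_i)\supset\forall x\,\big(C[P_i^+](x)\equiv(C[P_i](x)\wedge M[P_i](x))\big),\\
&\forall x\forall y\,\big(S(x,y)\supset(M[P_i](y)\equiv(M[P_i](x)\oplus C[P_i](x)))\big).
\end{aligned}$$
It says that $S$ increments the number encoded by $M$ correctly at the digit under the pointer, with $C$ holding the carries. Similarly, let
$$\mathrm{Eq}_i(S,M)=\forall x\forall y\,\big(S(x,y)\supset(M[P_i](y)\equiv M[P_i](x))\big).$$
With fresh rigid fluents for the carries, put $\varphi_i=\mathrm{Inc}_i(S_{i+1},M_{i+1},C_{i+1})$ for $i\le d$, and
$$\begin{aligned}\varphi_{d+1}={}&\mathrm{Inc}_{d+1}(H,M_H,C_H)\wedge\mathrm{Eq}_{d+1}(H,M_V)\\&\wedge\mathrm{Inc}_{d+1}(V,M_V,C_V)\wedge\mathrm{Eq}_{d+1}(V,M_H).\end{aligned}$$
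Let $\mathit{any}$ be the choice between all the actions above. The program expression is
$$\delta=\mathit{any}^*;\neg\varphi?\qquad\text{where}\qquad\varphi=\bigwedge_{i\le d+1}\big((\exists^{=1}x\,P_i(x))\supset\varphi_i\big).$$

**Results.** The agent succeeds in a world exactly if it can move a pointer to a digit at which one of these conditions fails.

**Lemma 3.** *The program has no solution iff $\mathbb Z_{t_{d+2}}^2$ has a tiling with the given initial condition. Its BAT is acyclic of depth $d$, has rank $\max(d-1,0)$, and is flat if $d\le1$.*

Together with Theorems 1 and 3, this determines the complexity:

**Theorem 5.** *For LTLf goals and all fixed $d,r\ge0$, the synthesis problem is*

1. *co-$(d{+}2)$-NExpTime-complete for acyclic BATs of depth at most $d$;*
2. *co-$(r{+}3)$-NExpTime-complete for weakly acyclic programs of rank at most $r$;*
3. *co-3-NExpTime-complete for flat BATs.*

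*Without a bound on depth or rank, it is Tower-complete both for acyclic BATs and for weakly acyclic programs. All lower bounds hold for situation-determined programs with $\mathcal A_E=\emptyset$ and $\Phi=\top$.*

## 6 Conclusion

For C² programs with ground actions and fully informed policies, we have shown which dependencies between fluents are compatible with decidable LTLf synthesis. Feedback is harmless as long as it stays at one object. Any cycle that carries information from object to object can, together with rigid fluents, simulate a counter machine. On the decidable side, each additional level of depth or rank costs exactly one exponential, so there is no elementary method even for acyclic theories. We have not determined the exact complexity for quantified goals, and policies with limited sensing remain a topic for future work.

## References

Baader, F.; Lutz, C.; Miličić, M.; Sattler, U.; and Wolter, F. 2005. Integrating Description Logics and Action Formalisms: First Results. In *AAAI*.

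Baader, F.; and Zarrieß, B. 2013. Verification of Golog Programs over Description Logic Actions. In *FroCoS*.

Bagheri Hariri, B.; Calvanese, D.; Montali, M.; De Giacomo, G.; De Masellis, R.; and Felli, P. 2013. Description Logic Knowledge and Action Bases. *JAIR*, 46.

Barwise, J.; and Moschovakis, Y. N. 1978. Global Inductive Definability. *Journal of Symbolic Logic*, 43.

Börger, E.; Grädel, E.; and Gurevich, Y. 1997. *The Classical Decision Problem*. Springer.

Claßen, J.; and Lakemeyer, G. 2008. A Logic for Non-Terminating Golog Programs. In *KR*.

Claßen, J.; Liebenberg, M.; Lakemeyer, G.; and Zarrieß, B. 2014. Exploring the Boundaries of Decidable Verification of Non-Terminating Golog Programs. In *AAAI*.

Claßen, J.; and Liu, D. 2026. On the Size Complexity and Decidability of First-Order Progression. In *IJCAI*. arXiv:2605.12691.

De Giacomo, G.; Lespérance, Y.; and Patrizi, F. 2016. Bounded Situation Calculus Action Theories. *Artificial Intelligence*, 237.

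De Giacomo, G.; and Vardi, M. Y. 2013. Linear Temporal Logic and Linear Dynamic Logic on Finite Traces. In *IJCAI*.

De Giacomo, G.; and Vardi, M. Y. 2015. Synthesis for LTL and LDL on Finite Traces. In *IJCAI*.

Fagin, R.; Kolaitis, P. G.; Miller, R. J.; and Popa, L. 2005. Data Exchange: Semantics and Query Answering. *Theoretical Computer Science*, 336.

Grädel, E.; Thomas, W.; and Wilke, T., eds. 2002. *Automata, Logics, and Infinite Games*. Springer.

Hodkinson, I.; Wolter, F.; and Zakharyaschev, M. 2000. Decidable Fragments of First-Order Temporal Logics. *Annals of Pure and Applied Logic*, 106.

Hofmann, T.; and Claßen, J. 2025. LTLf Synthesis on First-Order Agent Programs in Nondeterministic Environments. In *AAAI*. arXiv:2410.00726.

Immerman, N.; and Lander, E. 1990. Describing Graphs: A First-Order Approach to Graph Canonization. In *Complexity Theory Retrospective*. Springer.

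Lakemeyer, G.; and Levesque, H. J. 2011. A Semantic Characterization of a Useful Fragment of the Situation Calculus with Knowledge. *Artificial Intelligence*, 175.

Levesque, H. J.; Reiter, R.; Lespérance, Y.; Lin, F.; and Scherl, R. B. 1997. GOLOG: A Logic Programming Language for Dynamic Domains. *Journal of Logic Programming*, 31.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Pratt-Hartmann, I. 2005. Complexity of the Two-Variable Fragment with Counting Quantifiers. *Journal of Logic, Language and Information*, 14.

Reiter, R. 2001. *Knowledge in Action*. MIT Press.

Schmitz, S. 2016. Complexity Hierarchies beyond Elementary. *ACM Transactions on Computation Theory*, 8.

Seidl, H.; Müller, C.; and Finkbeiner, B. 2020. How to Win First-Order Safety Games. In *VMCAI*. arXiv:1908.05964.

Stockmeyer, L. J. 1974. *The Complexity of Decision Problems in Automata Theory and Logic*. Ph.D. thesis, MIT.

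Tobies, S. 2000. The Complexity of Reasoning with Cardinality Restrictions and Nominals in Expressive Description Logics. *JAIR*, 12.

Zarrieß, B. 2018. *Verification of Golog Programs over Description Logic Actions*. Ph.D. thesis, TU Dresden.

Zarrieß, B.; and Claßen, J. 2016. Decidable Verification of Golog Programs over Non-Local Effect Actions. In *AAAI*.

## A Proofs

### Proof of Lemma 1

For $w\models\mathcal D$, consider the pairs $(w_z,\rho)$ that come from reachable configurations $\langle z,\rho\rangle$. The successors of such a pair depend only on the pair. Hence the pairs form a graph with root $(w_{\langle\rangle},\delta)$.

Reachability of a given configuration is expressed in the initial state by a Boolean combination of regressed tests. The equality $w_z=w_{z'}$ is expressed by
$$\bigwedge_F\forall\vec x\,\big(\mathcal R[z,F(\vec x)]\equiv\mathcal R[z',F(\vec x)]\big).$$
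For each $j$, we can therefore compute a C²-sentence $\zeta_j$ that holds initially iff some pair is reached in $j$ steps but not in fewer. A world that satisfies $\zeta_j$ also satisfies $\zeta_0,\dots,\zeta_{j-1}$.

Suppose that $\mathcal D_0\cup\{\zeta_j\}$ is satisfiable for every $j$. By compactness and the Löwenheim–Skolem theorem, $\mathcal D_0\cup\{\zeta_j\mid j\ge0\}$ has a countably infinite model in which its finitely many constants are distinct. Up to isomorphism, this model is the initial state of a world $w\models\mathcal D$. This world has infinitely many pairs. As $\mathrm{sub}(\delta)$ is finite, it has infinitely many states at executable traces, which contradicts state-finiteness.

So some $\mathcal D_0\cup\{\zeta_j\}$ is unsatisfiable, and we find such a $j$ by testing $j=0,1,\dots$. Every visited state is then reached by a trace of length less than $j$, so $(|\mathcal A|+1)^j$ is a state bound. ∎

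### Proof of Lemma 2

(1) The first copy of a model of $\xi_\tau$ satisfies $\mathcal D_0$ and is thus the initial state of a world $w\models\mathcal D$. The converse holds by definition.

(2) We show by induction on the number of transitions that, for every reachable $\langle z,\rho\rangle$, the index $i=\mathrm{suc}(1,z)$ is defined, $(i,\rho)\in\mathrm{Reach}(\tau)$, and copy $i$ is $w_z$. This is clear for the initial configuration. If it holds for $\langle z,\rho\rangle$, then the last conjuncts of $\xi_\tau$ make $\lambda(i)$ the set of context sentences true in $w_z$. So any $\alpha$-transition of the configuration is a transition of $\rho$ under $\lambda(i)$. By Definition 4, $j=\mathrm{suc}(i,\alpha)$ is defined, and the update conjuncts of $\xi_\tau$ force copy $j$ to be $w_{z\cdot\alpha}$.

(3) List the distinct states of $w$ at executable traces, beginning with $w_{\langle\rangle}$. Put $\mathrm{suc}(i,\alpha)=j$ if updating state $i$ by $\alpha$ gives state $j$, and leave it undefined if the result is not listed. Let $\lambda(i)$ be the set of context sentences true in state $i$.

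Every index is reachable from $1$, because prefixes of executable traces are executable. By induction, each $(i,\rho)\in\mathrm{Reach}(\tau)$ comes from a reachable configuration $\langle z,\rho\rangle$ for which $w_z$ is state $i$. If $\rho$ has an $\alpha$-transition under $\lambda(i)$, then $z\cdot\alpha$ is executable, so $\mathrm{suc}(i,\alpha)$ is defined. Thus $\tau$ is a type, and the listed states form a model of $\xi_\tau$. ∎

### Proof of Proposition 1

Map each reachable configuration $\langle z,\rho\rangle$ to the position $(\mathrm{suc}(1,z),\rho,q_z)$, where $q_z$ is the state of the goal automaton after $z$. By Lemma 2(2), a configuration and its image have the same valid sets, the same stopping sets and corresponding transitions. So the transition sequences from $\langle\langle\rangle,\delta\rangle$ correspond one-to-one to the action-labeled paths from the initial position. Moreover, $q_z$ is accepting iff $w,\langle\rangle,z\models\Phi$.

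**⇒:** Let $\pi$ be a solution in $w$. After a history with actions $z$ and current expression $\rho$, let the agent choose $\pi(w,z,\rho)$. This set is defined and valid by Definition 1. If it is stopping, then $q_z$ is accepting by Definition 2(2). Hence the agent can always move, and it wins all infinite plays by Definition 2(1).

**⇐:** Let $\sigma$ be a positional winning strategy. For every configuration $\langle z,\rho\rangle$ reached in a play that follows $\sigma$, put $\pi(w,z,\rho)=\sigma(\mathrm{suc}(1,z),\rho,q_z)$. As the agent can always move in these plays, $\pi$ meets Definition 1 in $w$, and its runs correspond exactly to these plays. The winning condition gives Definition 2(1), and the restriction on stopping sets gives Definition 2(2). ∎

### Proof of Theorem 1

Compute a state bound $N$ by Lemma 1. By Lemma 2 and Proposition 1, a solution exists iff the agent wins $\mathbb A_\tau$ for every consistent type of size at most $N$. This condition is decidable.

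If it holds, we output the list of these types together with positional winning strategies. In a world $w$, the policy follows the strategy for the first listed type that $w$ has. Having type $\tau$ is expressed by a C²-sentence about the initial state. To obtain it, choose shortest traces $z_i$ with $\mathrm{suc}(1,z_i)=i$ and replace each atom $F^{(i)}(\vec t\,)$ in $\xi_\tau$ by $\mathcal R[z_i,F(\vec t\,)]$.

To verify that no solution exists, guess a triple $\tau$ of size at most $N$ and check that it is a type. Verify that $\xi_\tau$ is satisfiable, which takes nondeterministic time $2^{(N+n)^{O(1)}}$. Then build $\mathbb A_\tau$ and check that the agent loses. The game has size polynomial in $N\cdot2^{2^{O(n)}}$, so the stated bound follows. ∎

### Proof of Theorem 2

Let the context consist of $\top$ and the tests, and fix a type $\tau$. For each subformula $\Psi$ of $\Phi$, index $i$ and trace $z\in\mathcal A^*$, we define a C²-formula $\Psi[i,z]$ over the copies of the fluents:

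- $\Psi[i,z]=\Psi^{(i)}$ for atoms, and the translation commutes with Boolean connectives and quantifiers.
- $(\mathcal X\Psi)[i,z]=\Psi[\mathrm{suc}(i,\alpha),z']$ if $z=\alpha\cdot z'$ and $\mathrm{suc}(i,\alpha)$ is defined. Otherwise it is $\bot$.
- $(\Psi_1\,\mathcal U\,\Psi_2)[i,z]=\Psi_2[i,z]\vee\big(\Psi_1[i,z]\wedge(\mathcal X(\Psi_1\,\mathcal U\,\Psi_2))[i,z]\big)$.

These clauses unfold the semantics. By Lemma 2(2), if $w$ has type $\tau$ and $z$ is executable in $w$, then $w,\langle\rangle,z\models\Phi$ iff $\Phi[1,z]$ holds in the model of $\xi_\tau$ that belongs to $w$.

The translation increases neither the quantifier depth nor the thresholds, and it uses a fixed finite signature. So the formulas $\Psi[i,z]$ fall into finitely many equivalence classes. Let $\mathrm{tab}(z)$ be the table of the classes of $\Psi[i,z]$ for all $\Psi$ and $i$. The clauses determine $\mathrm{tab}(\alpha\cdot z)$ from $\alpha$ and $\mathrm{tab}(z)$. As equivalence is decidable, we can construct a finite deterministic transition system that reads $z$ from right to left and ends in $\mathrm{tab}(z)$.

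Now refine $\tau$ by choosing a truth value for each of the finitely many classes of sentences $\Phi[1,z]$, and add a representative or its negation to $\xi_\tau$ accordingly. Every world of type $\tau$ has one of these refined types. For a refined type, declare a table accepting if its entry for $(\Phi,1)$ was chosen to be true. Reversing and determinizing the resulting automaton gives a goal automaton for the refined type. Proposition 1 and the first two paragraphs of the proof of Theorem 1 now apply to refined types without change. ∎

### Proof of Proposition 2

Context conditions are sentences and yield no edges. The frame atom of $\gamma_{A,\alpha}$ is $A$ and yields a loop of weight $0$. Every other edge projects to an edge of the fluent dependency graph. If that graph is acyclic, every cycle of the anchor graph therefore consists of loops of weight $0$.

In a flat BAT, no quantifier is open. Unary nodes then have span $0$, and their edges have weight $0$ and lead to unary nodes. Binary nodes have span $1$, edges of weight $0$ to binary nodes, and edges of weight at most $1$ to unary nodes. So no cycle has positive weight, unary nodes have rank $0$, and binary nodes have rank $1$. ∎

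### Proof of Theorem 3

Fix $w\models\mathcal D$. We bound the number of states $w_z$ over all $z\in\mathcal A^*$.

**(1)** For objects $u,e$, let the *atomic type* $\mathrm{tp}(u,e)$ be the set of fluent atoms and equalities over $\{x,y\}\cup K$ that hold in the initial state for $x=u$ and $y=e$. It determines $\mathrm{tp}(e,u)$. The number $p$ of atomic types is at most $2^{n^{O(1)}}$. Let $\mu=2^n$, which bounds all thresholds.

Put $u\sim_0u'$ if $\mathrm{tp}(u,u)=\mathrm{tp}(u',u')$. Put $u\sim_{j+1}u'$ if $u\sim_ju'$ and, for every atomic type $t$ and every $\sim_j$-class $Z$,
$$\min\big(\mu,|\{e\in Z\mid\mathrm{tp}(u,e)=t\}|\big)=\min\big(\mu,|\{e\in Z\mid\mathrm{tp}(u',e)=t\}|\big).$$
These relations depend only on the initial state. The numbers $\nu_j$ of their classes satisfy $\nu_0\le p$ and $\nu_{j+1}\le\nu_j(\mu+1)^{p\nu_j}$. Hence $\nu_j\le\exp_{j+1}(n^{O(1)})$ for fixed $j$.

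Call a set *$j$-invariant* if it is a union of $\sim_j$-classes. Call a binary relation *$(j,j')$-invariant* if membership of $(u,e)$ depends only on the $\sim_j$-class of $u$, the $\sim_{j'}$-class of $e$, and $\mathrm{tp}(u,e)$. We prove two claims for every trace $z$.

- **$(a_z)$** In $w_z$, every unary node $A$ defines an $\mathrm{rk}(A)$-invariant set, and every binary node $A$ defines an $(\mathrm{rk}(A),\mathrm{rk}(A)-1)$-invariant relation.
- **$(b_z)$** Let $\psi$ be an open occurrence in some $\gamma_{A,\alpha}$. Its truth value in $w_z$ depends only on the $\sim_{\mathrm{rk}(A)-\ell(v)}$-class of the value of each free variable $v$ of $\psi$ and, if both variables are free, on the atomic type of their values.

The indices in $(b_z)$ are non-negative. Indeed, a free variable of $\psi$ is either free in $\gamma_{A,\alpha}$, and then occurs in $A$, or it is bound by an open quantifier. In both cases, its distance is at most the span of $A$.

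Claim $(a_{\langle\rangle})$ holds by the definition of atomic types. Claim $(b_z)$ for $\psi=\gamma_{A,\alpha}$ gives $(a_{z\cdot\alpha})$. It remains to derive $(b_z)$ from $(a_z)$, which we do by induction on $\psi$.

- An equality with one variable is determined by the $\sim_0$-class of its value. An equality between $x$ and $y$ is determined by the atomic type.
- Let $\psi$ be a fluent atom with anchor $v$, and let $B$ be the target of its edge. By Definition 7, $\mathrm{rk}(B)\le\mathrm{rk}(A)-\ell(v)$. If $\psi$ also contains $\bar v$, then $\ell(\bar v)=\ell(v)+1$. The claim follows from $(a_z)$ for $B$, because each $\sim_{j+1}$ refines $\sim_j$.
- If $\psi$ is a Boolean combination, each immediate subformula is either open with the same distances, or a sentence. A sentence has the same truth value in $w_z$ under all assignments, so the claim follows by induction.
- Let $\psi=\exists^{\ge m}v.\psi'$. As $\psi$ is open, $\bar v$ is free in it, and $\psi'$ is open. Put $j=\mathrm{rk}(A)-\ell(\bar v)$. Inside $\psi'$, the variable $v$ has distance $\ell(\bar v)+1$, so $j\ge1$. By induction, the truth of $\psi'$ for $\bar v=u$ and $v=e$ depends only on the $\sim_j$-class of $u$, the $\sim_{j-1}$-class of $e$, and $\mathrm{tp}(u,e)$. Let $u\sim_ju'$. Then the same pairs of an atomic type and a $\sim_{j-1}$-class supply the witnesses for $u$ and for $u'$. Each such pair supplies equally many witnesses to both, or at least $\mu\ge m$ to both. Hence $\psi$ holds for $u$ iff it holds for $u'$.

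This proves both claims. In particular, if the rank is at most $r$, every unary fluent is $r$-invariant in every $w_z$.

Next we show by induction on $z$ that all binary fluents are $(r,r)$-invariant. This holds initially. For a binary fluent $F$, the formula $\gamma_{F,\alpha}$ is a Boolean combination of three kinds of components: sentences, atoms that contain both variables, and atoms or quantified formulas with exactly one free variable. Components of the first kind are constant, and those of the second kind are $(r,r)$-invariant by induction. Components of the third kind are open. If the free variable is $y$, it has distance $1$, so the component is $r$-invariant by $(b_z)$ and $\mathrm{rk}(F(x,y))\le r+1$. If the free variable is $x$, the component occurs with its variables swapped in $\gamma_{F(y,x),\alpha}$, and the same argument applies to the node $F(y,x)$. Thus $F$ is $(r,r)$-invariant in $w_{z\cdot\alpha}$.

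Consequently, each of the at most $n$ fluents takes at most $2^{p\nu_r^2}$ values. There are at most $2^{np\nu_r^2}$ states, which is at most $\exp_{r+2}(n^{O(1)})$ for fixed $r$.

**(2)** Let $N_j$ be the number of restrictions of the states $w_z$ to the fluents of depth at most $j$, and let $N_{-1}=1$. The descriptors of a fluent $F$ of depth at most $j$ mention only fluents of depth less than $j$. Over all traces, they therefore define at most $nN_{j-1}$ relations.

An action changes $F$ by removing some of these relations and then adding some of them. So the value of $F$ in any $w_z$ arises from its initial value by a sequence of operations taken from a fixed set of at most $2nN_{j-1}$. Whether a tuple is in the result is decided by the last operation whose relation contains it, or by the initial value if there is no such operation. Hence deleting all but the last occurrence of each operation preserves the result. Counting sequences without repetitions, for at most $n$ fluents, gives
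$$N_j\le(2nN_{j-1}+1)^{2n^2N_{j-1}}.$$
It follows that $N_d\le\exp_{d+1}(n^{O(1)})$ for fixed $d$. ∎

### Proof of Theorem 4

**Decidability.** Let $\mathcal G$ be weakly acyclic, and let $\mathcal G'$ conform to it. By Theorem 3, it suffices to show that $\mathcal G'$ is weakly acyclic. Suppose that its anchor graph has a cycle of positive weight. The only edges from nodes of rigid fluents are loops of weight $0$, so the cycle avoids these nodes. All its edges thus come from dependencies of $\mathcal G$.

Suppose that a node on the cycle contains a constant $c$ that occurs in no update formula of $\mathcal G$. The edge into this node must have obtained $c$ by instantiation, so its source contains $c$ and is unary. Substituting $c$ into an outermost quantified formula turns that formula into a sentence. Hence the atom that yields the edge is under no quantifier, and the edge has weight $0$. Repeating this argument backwards along the cycle shows that all its edges have weight $0$, a contradiction. So there is no such constant, and the cycle lies in the anchor graph of $\mathcal G$, which is again a contradiction.

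**Undecidability.** Let $A_0\to A_1\to\dots\to A_s=A_0$ be a cycle in the anchor graph of $\mathcal G$ with weights $\omega_0,\dots,\omega_{s-1}$ and total weight $W>0$.

An edge whose dependency has no quantifier never leads from a unary node to a binary node. If it joins two nodes of the same kind, it has weight $0$. So the dependency of some edge on the cycle has a quantifier, and we may assume that this edge is $A_0\to A_1$.

We reduce from the halting problem for deterministic two-counter machines started with empty counters, which is undecidable (Minsky 1967).

*Rigid part.* Take fresh rigid fluents $S_1,S_2,P,Q$ and fresh constants $o_1,o_2$. The initial theory says:

- $S_1$ and $S_2$ are the graphs of bijections $f_1$ and $f_2$ of the domain;
- $f_1$ fixes all objects outside $P$, and $f_2$ fixes all objects in $P$;
- $P(o_1)$ and $\neg P(o_2)$;
- $\neg Q(o_h)$ and $\forall x\forall y\,\big(S_h(x,y)\wedge(Q(x)\vee x=o_h)\supset Q(y)\big)$ for $h=1,2$.

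These C²-sentences have a model on two copies of $\mathbb Z$, in which $f_h$ is the successor function on copy $h$ and $Q$ holds of the positive numbers. In every model, both bijections preserve $P$. Also, $f_h^j(o_h)$ is in $Q$ for all $j\ge1$ and hence differs from $o_h$. For $f\in\{f_1,f_1^{-1},f_2,f_2^{-1}\}$, let $S_f(\bar v,v)$ be the atom that says $v=f(\bar v)$.

*Actions.* Let $(F,v_1\dots v_k,B)$ be the dependency of the edge $A_i\to A_{i+1}$. For each of the four functions $f$, we introduce an action $\beta_{i,f}$ that affects only $F$. Its negative effect descriptor is $\top$, and its positive effect descriptor is
$$\eta_{i,f}=\exists v_1\big(S_f(\bar v_1,v_1)\wedge\dots\wedge\exists v_k(S_f(\bar v_k,v_k)\wedge B)\dots\big).$$
The action thus overwrites $F$ with the relation defined by $\eta_{i,f}$. The free variables of $\eta_{i,f}$ are among $\vec x$. This is clear for $k=0$. For $k\ge1$, the only free variable is $\bar v_1$, which is free in the original update formula because the occurrence of $B$ is open.

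Apart from dependencies on rigid fluents, these actions create only the dependencies of the cycle and those of the frame atoms. All of these are dependencies of $\mathcal G$.

*Effect of one action.* For a node $A$ and a state, let $[A]_f$ be the set of objects $u$ such that $A$ holds for $x=u$ and $y=f(u)$. Instantiation for $A_i$ acts on $\eta_{i,f}$ as it acts on the occurrence that yields the edge. So the instance of $\eta_{i,f}$ has the same sequence of quantified variables and the same innermost atom as that occurrence.

Evaluate the instance for $x=u$ and $y=f(u)$. Each guard forces $v=f(\bar v)$, so by induction along the quantifiers, a variable of distance $j$ has the value $f^j(u)$. The anchor of the innermost atom therefore has the value $f^{\omega_i}(u)$. Its other variable, if there is one, has the value $f^{\omega_i+1}(u)$. Hence
$$[A_i]_f\text{ after }\beta_{i,f}\quad=\quad f^{-\omega_i}\big([A_{i+1}]_f\text{ before }\beta_{i,f}\big).$$
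This equation holds in every state, also when several nodes of the cycle share a fluent. The sequence
$$\mathit{round}_f=\beta_{s-1,f};\dots;\beta_{0,f}$$
therefore replaces $[A_0]_f$ by $f^{-W}([A_0]_f)$.

*Counters.* As $\eta_{0,f}$ starts with a quantifier, its instance for $A_0$ has exactly one free variable $v$. This variable occurs in $A_0$ and does not depend on $f$. Say that a state *stores* a set $Y$ if $A_0$ holds exactly for the assignments with $v\in Y$. In that case, $[A_0]_f=Y$ if $v=x$, and $[A_0]_f=f^{-1}(Y)$ if $v=y$. After $\beta_{0,f}$, the state always stores some set. Since $f$ is a bijection, $\mathit{round}_f$ turns a state that stores $Y$ into one that stores $f^{-W}(Y)$.

We represent the counter values $(j_1,j_2)$ by
$$Y=\{f_1^{Wj_1}(o_1),\ f_2^{Wj_2}(o_2)\}.$$
We add $\forall x\forall y\,(A_0\equiv(v=o_1\vee v=o_2))$ to the initial theory, which remains satisfiable. Then $\mathit{round}_{f_h^{-1}}$ increments counter $h$, and $\mathit{round}_{f_h}$ decrements it if it is positive. Neither changes the other counter. The sentence $\mathit{zero}_h$, obtained by substituting $o_h$ for all variables of $A_0$, says that $o_h\in Y$. It holds iff $j_h=0$.

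*Program.* For each control state $q$ of the machine, take a fresh nullary fluent $q$ and an action $\mathit{goto}_q$ that makes $q$ true and all other control fluents false. Initially, only the start state is true. For an increment at $q$ with successor $q'$, put
$$\delta_q=\mathit{round}_{f_h^{-1}};\mathit{goto}_{q'}.$$
For a conditional decrement at $q$ with successors $q'$ and $q''$, put
$$\delta_q=\big(\mathit{zero}_h?;\mathit{goto}_{q'}\ \big|\ \neg\mathit{zero}_h?;\mathit{round}_{f_h};\mathit{goto}_{q''}\big).$$
Let $\mathit{step}$ be the choice between the expressions $q?;\delta_q$ for all non-halting $q$, and let $\delta=\mathit{step}^*;q_{\mathrm{halt}}?$.

This program conforms to $\mathcal G$. Exactly one control fluent holds in every situation, so each reachable configuration has at most one transition, and the program is situation-determined. In every world, its only maximal run simulates the machine and reaches a final configuration iff the machine halts. With $\mathcal A_E=\emptyset$ and $\Phi=\top$, a solution therefore exists iff the machine halts. ∎

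### Proof of Lemma 3

The descriptors of $R_0$ contain no fluents, and those of $R_i$ contain $R_{i-1}$ and otherwise only rigid fluents. So the BAT is acyclic of depth $d$. As $P_1$ is quantifier-free, the BAT is flat for $d\le1$.

Rigid nodes have rank $0$ if they are unary and rank $1$ if they are binary. The nodes $R_0(x)$ and $R_1(x)$ have rank $0$. For $i\ge2$, the node $R_i(x)$ has span $1$, edges of weight $0$ to itself and to rigid nodes, and an edge of weight $1$ to $R_{i-1}(x)$. Hence $\mathrm{rk}(R_i(x))=i-1$, and the program has rank $\max(d-1,0)$.

Every action is always enabled and leaves the expression $(\mathit{nil};\mathit{any}^*);\neg\varphi?$, so the program is situation-determined. A reachable configuration is final iff $\varphi$ is false. If some trace falsifies $\varphi$ in $w$, the agent can follow it and then select $\emptyset$. Otherwise, every policy has an infinite run in $w$ without a stopping set. Thus there is no solution iff

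$$\text{some }w\models\mathcal D\text{ satisfies }\varphi\text{ after every }z\in\mathcal A^*.\tag{$*$}$$

**A tiling implies $(*)$.** Choose disjoint sets $L_i=\{e^i_0,\dots,e^i_{t_i-1}\}$, with $e^0_j=c_j$ and $e^i_0=o_i$, and let $S_i$ be the cyclic successor. Let $T$ be a further disjoint copy of the tiled torus, with $g_j=(j,0)$ and with $H$ and $V$ as the two successor relations. Let $M_{i+1}(e^{i+1}_h,e^i_j)$ hold iff digit $j$ of $h$ is $1$. Let $M_H$ and $M_V$ encode the two coordinates in the same way. For each of these relations $M$, with digit positions in $L_i$, define its carry relation on all objects $u$ by
$$C(u,e^i_j)\quad\text{iff}\quad M(u,e^i_{j'})\text{ for all }j'<j.$$
With empty registers, this gives a state that satisfies $\mathcal D_0$.

After any trace, $P_i$ defines a subset of $L_i$. If this subset is $\{e^i_j\}$, then $\varphi_i$ asserts the rules for digit $j$ of a binary increment or of an unchanged number. These rules hold by construction, so $\varphi$ is always true.

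**$(*)$ implies a tiling.** Fix a world as in $(*)$. We prove the following by induction on $i\le d+1$.

1. $S_i$ is a single cycle of length $t_i$ on $L_i$.
2. For every $e\in L_i$ and from every reachable state, some action sequence makes $P_i$ define $\{e\}$. For $i\ge1$, this sequence changes only $R_0,\dots,R_{i-1}$.

For $i=0$, the first claim is part of $\mathcal D_0$, and the sequence $\mathit{clear}_0;\mathit{set}_j$ gives the second.

Assume both claims for some $i\le d$. Put $e_j=S_i^j(o_i)$ for $j<t_i$. For $u\in L_{i+1}$, let $\mathrm{val}(u)$ be the sum of the numbers $2^j$ with $M_{i+1}(u,e_j)$. For each $j$, the sentence $\varphi_i$ holds in some state in which $P_i$ defines $\{e_j\}$. Apart from the pointer, $\varphi_i$ mentions only rigid fluents. Hence, writing $C,M,S$ for $C_{i+1},M_{i+1},S_{i+1}$, the following hold for all $u\in L_{i+1}$:
$$\begin{aligned}
&C(u,e_0),\\
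&C(u,e_{j+1})\equiv\big(C(u,e_j)\wedge M(u,e_j)\big)&&(j<t_i-1),\\
&M(S(u),e_j)\equiv\big(M(u,e_j)\oplus C(u,e_j)\big)&&(j<t_i).
\end{aligned}$$
It follows that $\mathrm{val}(S(u))=\mathrm{val}(u)+1$ modulo $t_{i+1}$.

By $\mathcal D_0$, the only element of value $0$ is $o_{i+1}$. If $u$ has value $h$, then $S^{-h}(u)$ has value $0$, so $u=S^h(o_{i+1})$. Conversely, $S^h(o_{i+1})$ has value $h$ for each $h<t_{i+1}$. Thus $\mathrm{val}$ is a bijection from $L_{i+1}$ to $\mathbb Z_{t_{i+1}}$, which proves the first claim for $i+1$.

For the second claim, observe that any set $X\subseteq L_i$ can be loaded into $R_i$ while changing only $R_0,\dots,R_i$. For $i=0$, use $\mathit{clear}_0$ and the actions $\mathit{set}_j$. For $i\ge1$, first execute $\mathit{clear}_i$. Then, for each $e\in X$, move the pointer $P_i$ to $e$, which leaves $R_i$ unchanged, and execute $\mathit{add}_i$. Now let $X$ be the set of $M_{i+1}$-successors of some $u\in L_{i+1}$. Since $\mathrm{val}$ is injective, loading $X$ makes $P_{i+1}$ define $\{u\}$. This completes the induction.

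Finally, $M_H$ and $M_V$ give each $u\in T$ two coordinates in $\mathbb Z_{t_{d+2}}$. Applying the same argument to $\varphi_{d+1}$ shows that $H$ increments the first coordinate and preserves the second, while $V$ increments the second and preserves the first. If $u$ has coordinates $(h,h')$, then $V^{-h'}H^{-h}(u)$ has coordinates $(0,0)$ and therefore equals $g_0$. So $H^hV^{h'}(g_0)$ is the unique element with coordinates $(h,h')$. Hence $(T,H,V)$ is isomorphic to the torus, with $g_j$ at $(j,0)$, and the predicates $D_\theta$ give the required tiling. ∎

### Proof of Theorem 5

**Upper bounds.** Inserting the state bounds of Theorem 3 into Theorem 1 shows that the non-existence of a solution is in $(d{+}2)$-NExpTime and in $(r{+}3)$-NExpTime, respectively. Flat BATs have rank $0$ by Proposition 2.

In any weakly acyclic program, the maximum in Definition 7 is attained on a simple path, so the rank is polynomial in $n$. The recurrence in the proof of Theorem 3(1) then gives a state bound that is a tower of exponentials of polynomial height. By Theorem 1, the problem is in Tower. By Proposition 2, this includes acyclic BATs.

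**Lower bounds.** We use the following form of Theorem 6.1.2 of Börger, Grädel, and Gurevich (1997). Let a language be accepted by a nondeterministic Turing machine in time $b(l)\ge l$. Then there are a domino system, a polynomial $q$, and a polynomial-time map from inputs of length $l$ to initial conditions of length $l$ with the following property. For every $t\ge q(b(l))$, an input is in the language iff $\mathbb Z_t^2$ has a tiling with the corresponding initial condition. The polynomial accounts for passing to the one-tape normal form used in that theorem.

For a language in $(d{+}2)$-NExpTime, choose $m\ge\max(l,2)$ polynomial in $l$ such that $\exp_{d+2}(m)\ge q(b(l))$. The program of Section 5.2 can be constructed in time polynomial in $m+d$, since no pointer formula is nested in another. By Lemma 3, it has a solution iff the input is not in the language. This proves hardness in (1). Taking $d=r+1$ proves it in (2), and taking $d=1$ proves it in (3).

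For a language in Tower, take $m=l+2$ and a depth $d$ that is elementary in $l$ and satisfies $\exp_{d+2}(m)\ge q(b(l))$. This is an elementary reduction from the complement of the language, and it produces acyclic BATs. As Tower is closed under complement, the problem is Tower-hard for both classes. ∎
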